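\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\pone}{\mathcal{P}_1}
\newcommand{\ptwo}{\mathcal{P}_2}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Discrete Voronoi Games and $\epsilon$-Nets in the Plane,\\
with Smaller Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the one-round discrete Voronoi game $VG(k,1)$, two players compete for $n$ users.
Player $\pone$ opens $k$ facilities, and then $\ptwo$ opens one.
Player $\ptwo$ wins the users that are strictly closer to its facility than to every facility of $\pone$.
Banik, De~Carufel, Maheshwari and Smid showed that, in the Euclidean plane, $\pone$ can limit $\ptwo$ to $42n/k$ users.
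The best coefficient of $n/k$ in the subsequent literature, about $4.91$, comes from social choice theory and uses no geometry.
We prove that in the plane, under any norm, $\pone$ can limit $\ptwo$ to $4.15\,n/(k+1)$ users.
This is an existence result.
Its proof rounds a fractional placement by repeatedly merging pairs of points, and uses planarity to show that enough of these merges are profitable.
We also prove that every finite planar point set contains an $\epsilon$-net for Euclidean disks of size at most $4.72/\epsilon$.
This improves both the bound $7/\epsilon$ of Banik et al.\ for weak $\epsilon$-nets and the bound $13.4/\epsilon$ of Bus et al.\ for $\epsilon$-nets.
\end{abstract}

\section{Introduction}\label{sec:intro}

A facility location problem asks where to open facilities so that a given population is served well.
In \emph{competitive} facility location, which goes back to Hotelling~\cite{hotelling}, the facilities belong to rival players.
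A placement is then judged by how much of the population it retains after the opponent has replied.

\emph{Voronoi games} model this competition by sending each user to its nearest facility.
Ahn et al.~\cite{ahn} and Cheong et al.~\cite{cheong} studied versions in which the players compete for a continuous region.
In the discrete version, due to Banik, Bhattacharya and Das~\cite{line}, they compete for finitely many users.
Banik, De~Carufel, Maheshwari and Smid~\cite{source} related this version to weak $\epsilon$-nets.
They deduced that $k$ well-placed facilities leave only $O(n/k)$ of the $n$ users to a single rival facility.
In this paper, we lower the constants in the plane, both for the game and for the $\epsilon$-nets.

\subsection{Preliminaries and Related Work}\label{sec:prelim}

Fix a norm $\|\cdot\|$ on $\mathbb{R}^2$.
A \emph{disk} is a closed ball of this norm, possibly of radius zero.
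A set of points \emph{pierces} a disk if the disk contains one of the points.
Let $U$ be a set of $n$ users in the plane.
We do not assume general position, and several users may share a location.
For a finite set $F$ and a point $x$, let
$$\mathcal{V}(F,x)=\bigl|\{u\in U : \|u-x\|<\|u-f\| \text{ for all } f\in F\}\bigr| .$$

\begin{definition}[The game $VG(k,1)$]
Player $\pone$ chooses a set $F$ of $k$ points.
Knowing $F$, player $\ptwo$ chooses a point $x\notin F$.
The payoff of $\ptwo$ is $\mathcal{V}(F,x)$ and the payoff of $\pone$ is $n-\mathcal{V}(F,x)$.
In particular, ties go to $\pone$.
\end{definition}

\begin{definition}[$\epsilon$-net for disks]
Let $P$ be a nonempty finite point set and let $0<\epsilon\le 1$.
A \emph{weak $\epsilon$-net} is a set $N$ that pierces every disk containing at least $\epsilon|P|$ points of $P$.
It is an \emph{$\epsilon$-net} if, in addition, $N\subseteq P$.
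\end{definition}

Matou\v{s}ek, Seidel and Welzl~\cite{msw} proved that Euclidean disks admit $\epsilon$-nets of size $O(1/\epsilon)$.
The smallest explicit bound we have found in the literature is $13.4/\epsilon$, by Bus et al.~\cite{bus}.
Banik et al.~\cite{source} constructed weak $\epsilon$-nets of size $7/\epsilon$ and asked whether smaller ones exist.
Passing from nets to the game costs them a factor of $6$, so they limit the payoff of $\ptwo$ in the Euclidean plane to $42n/k$.
Using quadtrees, de Berg and van Wordragen~\cite{bw} reduced this to $20\frac58\cdot\frac nk+6$.
They also obtained the coefficient $6\frac67$ for the $L_1$ norm.

Better coefficients come from social choice theory.
There, voters rank candidates arbitrarily, and one seeks $k$ candidates such that no outsider is preferred to all of them by more than a $c/k$ fraction of the voters.
Jiang, Munagala and Wang~\cite{jmw} obtained $c=16$ and Charikar et al.~\cite{six} obtained $c=9.8217$.
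The method of Song, Nguyen and Lin~\cite{snl} gives $c=4.9108$ (refer to~\cite[Theorem~4]{crw}).
This argument applies to $VG(k,1)$ in every dimension.
We have found no smaller coefficient in the literature, even for the Euclidean plane.

For small $k$, weak $\epsilon$-nets for convex sets give better guarantees than these bounds, and better than ours.
For instance, $\pone$ can keep half of the users with four facilities~\cite{bw,ah}, and even with three~\cite{three}.
Our subject is the coefficient of $n/k$.

In Section~\ref{sec:game}, we prove that under any norm on the plane, $\pone$ can limit $\ptwo$ to $4.15\,n/(k+1)$ users (refer to Theorem~\ref{thm:main}).
The proof does not provide an efficient algorithm.
We take the fractional placement from~\cite{snl} and the recursion on unserved users from~\cite{jmw}.
These works round by independent sampling, and this is the step we replace.
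Our rounding uses two known tools: four-colouring a Delaunay graph, as in Even et al.~\cite{even}, and shifting fractional mass between two points, as in the pipage rounding of Ageev and Sviridenko~\cite{pipage}.
The new ingredient is Lemma~\ref{lem:few}, which uses planarity to force a definite gain from such shifts.
In related work, Bhore, Chan and Manurangsi~\cite{bcm} showed that LP-based algorithms can beat the ratio $1-1/e$ for certain geometric coverage problems.

In Section~\ref{sec:nets}, we construct $\epsilon$-nets of size at most $4.72/\epsilon$ for Euclidean disks (refer to Theorem~\ref{thm:net}).
This answers the question of Banik et al.\ in the plane.
Section~\ref{sec:conclusion} lists open problems.

\section{Bounds for $VG(k,1)$}\label{sec:game}

In Subsection~\ref{sec:fractional}, we assign a disk to each user, so that $\ptwo$ can win only a few of the users whose disks are pierced by $\pone$.
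In Subsections~\ref{sec:colour} and~\ref{sec:merge}, we pierce most of these disks with few points.
In Subsection~\ref{sec:strategy}, we handle the remaining users recursively.

\subsection{A Fractional Placement for $\pone$}\label{sec:fractional}

The first lemma is a version of the equilibrium of Song, Nguyen and Lin~\cite{snl} (refer also to~\cite[Lemma~1]{crw}).
We include a proof because we allow ties and infinitely many locations.

\begin{lemma}\label{lem:frac}
Let $C\subset\mathbb{R}^2$ be nonempty and compact, let $n\ge1$, and let $K\ge 1$ be real.
There exist disks $D_u$, centered at the users $u\in U$ and with radii $r_u\geq 0$, and a finitely supported measure $\nu$ on $C$ of total mass $K$, such that
\begin{enumerate}
\item $\nu(D_u)\ge 1$ for every $u\in U$, and
\item for every $x\in C$, at most $n/K$ users satisfy $\|u-x\|<r_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=1+\max_{u\in U,x\in C}\|u-x\|$.
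Let $\mathcal{M}$ be the set of Borel measures on $C$ of total mass $K$.
This set is convex, and it is compact in the weak topology.
Fix $0<\delta\le1$, and put
$$\theta(t)=\min\{1,\max\{0,t/\delta\}\},\qquad \Lambda_r(x)=\sum_{u\in U}\theta(r_u-\|u-x\|).$$
Map $(r,\nu)\in[0,R]^U\times\mathcal{M}$ to the set of all $(r',\nu')$ in the same space such that $\nu'$ maximizes $\int\Lambda_r\,d\nu'$ and
$$\int\theta(r'_u-\|u-x\|)\,d\nu(x)=1\qquad\text{for all }u\in U.$$
The last integral is continuous and nondecreasing in $r'_u$, and it goes from $0$ to $K$.
Hence the image is nonempty and convex.
By continuity, the map has a closed graph.
The Kakutani--Fan--Glicksberg theorem~\cite{glicksberg} gives a fixed point $(r^\delta,\nu^\delta)$.
At this point,
$$K\max_{x\in C}\Lambda_{r^\delta}(x)=\int\Lambda_{r^\delta}\,d\nu^\delta=n,$$
and the disk with center $u$ and radius $r^\delta_u$ has $\nu^\delta$-mass at least $1$.

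Let $(r,\nu)$ be a limit of these points along a sequence $\delta\to0$.
If $\|u-x\|<r_u$, then $u$ eventually contributes $1$ to $\Lambda_{r^\delta}(x)$.
This proves the second property.
For every $\eta>0$, the disk with center $u$ and radius $r_u+\eta$ eventually has $\nu^\delta$-mass at least $1$.
Being closed, it has $\nu$-mass at least $1$.
Letting $\eta\to0$ proves the first property.
Finally, group the points of $C$ according to which disks $D_u$ contain them, and move the mass of each group to one of its points.
\end{proof}

\subsection{Piercing Disks by Colouring}\label{sec:colour}

The only property of disks that we need is the following known one.

\begin{lemma}\label{lem:planar}
Consider finitely many disks and a finite multiset $S$ of points.
There is a simple planar graph on $S$ in which, for each disk, the elements of $S$ in that disk (if any) induce a connected subgraph.
\end{lemma}

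\begin{proof}
If $|S|\le3$, take the complete graph.
Otherwise, enlarge the disks slightly so that no element of $S$ lies on a boundary.
Small perturbations now preserve all incidences, so we may assume that $S$ consists of distinct points in general position.

For the Euclidean norm, map $S$ to a sphere by stereographic projection and take the graph of the convex hull.
Each disk corresponds to an open half-space, and the vertices of a convex polytope in an open half-space induce a connected subgraph.

For any other norm, add a small multiple of the Euclidean norm to make it strictly convex.
The boundaries of two distinct disks then meet at most twice.
After perturbing the radii, no two boundaries touch without crossing and no three share a point.
The disks are now pseudo-disks in general position.
For any finite family of such pseudo-disks and any finite point set, the required planar graph exists by a theorem of Raman and Ray~\cite{rr}.
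\end{proof}

Until the end of Subsection~\ref{sec:merge}, we fix $n\geq1$ disks, not necessarily distinct.
We also fix a measure $\nu$ with finite support $X$ and total mass $K$, such that $\nu(D)\ge1$ for each of these disks $D$.
We give each disk the weight $w=K/n$.

A \emph{token} is a point of $X$ together with a \emph{value} in $[0,1]$.
Several tokens may share a location.
Given a finite collection of tokens, keep each one independently, with probability equal to its value.
Let $N_D$ be the number of kept tokens in $D$.
The \emph{penalty} of the collection is
$$\Phi=\sum_D w\,\E\,\varphi(N_D),\qquad\text{where}\quad \varphi(0)=1,\quad\varphi(1)=\tfrac14,\quad\varphi(i)=0\ \text{ for } i\ge2 .$$
The penalty is an affine function of the value of any single token.
For an integer $L\ge1$ and a price $q>0$, define
$$\Gamma_L(q)=\min_S\left(\Phi(S)+\frac{q\,|S|}{L}\right),$$
where $S$ ranges over the collections in which all tokens have value $1/L$.
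The empty collection has cost $K$, and only finitely many collections cost less.
Hence the minimum exists.
It is nondecreasing in $q$.

The next lemma explains the choice of $\varphi$.

\begin{lemma}\label{lem:colour}
For every $q>0$, there is a set $F\subseteq X$ such that the number $n'$ of disks not pierced by $F$ satisfies $wn'+\frac43q|F|\le\Gamma_1(q)$.
\end{lemma}

\begin{proof}
Let $S$ attain $\Gamma_1(q)$.
By the Four Colour Theorem~\cite{four}, the graph of Lemma~\ref{lem:planar} has a proper colouring with four colours.
Discard the tokens of a uniformly random colour, and let $F$ be the set of remaining locations.
A disk with at least two tokens contains an edge, so it is still pierced.
A disk with one token is missed with probability $\frac14$.
Thus $\E[wn']=\Phi(S)$, while $\E|F|\le\frac34|S|$.
\end{proof}

Let
\begin{equation}\label{eq:G}
G(s)=e^{-s}\left(1+\frac s4\right).
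\end{equation}
This is the expectation of $\varphi$ at a Poisson variable of mean $s$, and it decreases for $s\geq0$.
Independent sampling gives the following bound.

\begin{lemma}\label{lem:poisson}
For all $L\geq 1$, $q>0$ and $s\ge0$, we have $\Gamma_L(q)\le K\,(G(s)+qs)$.
\end{lemma}

\begin{proof}
At each $y\in X$, independently, place a Poisson number of tokens of value $1/L$, with mean $sL\nu(\{y\})$.
The expected number of tokens is $sLK$.
Over both sources of randomness, $N_D$ is a Poisson variable of mean $s\nu(D)\ge s$.
Hence the expected penalty is at most $KG(s)$.
\end{proof}

\subsection{Merging Pairs of Tokens}\label{sec:merge}

We now improve on independent sampling.
We show that tokens of value $1/L$ can be replaced by tokens of value $2/L$ at a small loss, even if the former are sold at a discount.

Fix an even $L\ge2$, put $z=1/L$, and let $0\le\sigma<1$.
For a collection $A$ of tokens of value $z$ and a collection $B$ of tokens of value $2z$, define
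$$\operatorname{cost}_\sigma(A,B)=\Phi(A\cup B)+(1-\sigma)qz|A|+2qz|B| .$$
When the discount $\sigma$ is small, an optimal solution has few discounted tokens.
Otherwise, by planarity, two of them would share enough disks to make it profitable to merge them.

\begin{lemma}\label{lem:few}
Suppose that $0\le\sigma<\frac1{9L-8}$ and that $(A,B)$ minimizes $\operatorname{cost}_\sigma$.
Then
$$z|A|\le\frac{K}{L-1}\cdot\frac{1-\sigma}{1-(9L-8)\sigma}.$$
\end{lemma}

\begin{proof}
Let $d(i)=\varphi(i)-\varphi(i+1)$.
Thus $d(0)=\frac34$, $d(1)=\frac14$ and $d(i)=0$ for $i\ge2$.
For a disk $D$, let $j_D$ be the number of tokens of $A$ in $D$, and let $Y_D$ be the random number of kept tokens of $B$ in $D$.
Let $Z_i$ be a binomial variable with parameters $i$ and $z$, independent of $Y_D$.
Define
$$m_D(i)=\E\,d(Y_D+Z_i)$$
and
$$h_D=\begin{cases}\E\bigl[d(Y_D+Z_{j_D-2})-d(Y_D+Z_{j_D-2}+1)\bigr]&\text{if } j_D\ge2,\\ 0&\text{otherwise.}\end{cases}$$
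These numbers are nonnegative.
We read $j_D\,m_D(j_D-1)$ as $0$ when $j_D=0$.
None of the following three changes can decrease the cost.

\begin{enumerate}
\item \emph{Deleting a token $x\in A$.}
The penalty increases by $z\sum_{D\ni x}w\,m_D(j_D-1)$, and we save $(1-\sigma)qz$.
Summing over $x\in A$ gives
\begin{equation}\label{eq:delete}
\sum_D w\,j_D\,m_D(j_D-1)\ge(1-\sigma)q|A| .
\end{equation}

\item \emph{Adding a token of value $z$ at $y\in X$.}
The penalty decreases by $z\sum_{D\ni y}w\,m_D(j_D)$, and we pay $(1-\sigma)qz$.
Integrating over $y$ with respect to $\nu$, and using $\nu(D)\ge1$, gives
\begin{equation}\label{eq:add}
\sum_D w\,m_D(j_D)\le(1-\sigma)qK .
\end{equation}

\item \emph{Merging two tokens $x,y\in A$.}
We delete one of them, chosen by a fair coin, and move the other to $B$.
The penalty is affine in each of their two values, and the coefficient of the product of these values is
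$$H_{xy}=\sum_{D\ni x,y}w\,h_D .$$
The expectation of each value is unchanged, and the product drops from $z^2$ to $0$.
Hence the expected penalty decreases by $z^2H_{xy}$, while we pay an additional $2\sigma qz$.
It follows that $H_{xy}\le2\sigma qL$.

Sum this inequality over the edges of the graph that Lemma~\ref{lem:planar} gives for $A$.
There are at most $3|A|$ edges, and at least $j_D-1$ of them have both ends in $D$.
Therefore,
\begin{equation}\label{eq:merge}
\sum_D w\,(j_D-1)h_D\le6\sigma qL|A| .
\end{equation}
\end{enumerate}

To combine these bounds, we claim that every disk $D$ satisfies, with $j=j_D$,
\begin{equation}\label{eq:disk}
(j-1)h_D\ \ge\ \frac23\left(\frac{j\,m_D(j-1)}{1-z}-\frac{m_D(j)}{(1-z)^2}\right).
\end{equation}
For $j=0$, the left side is zero and the right side is at most zero.
For $j\ge1$, it suffices by linearity to treat each fixed value of $Y_D$.
Let $\rho=z/(1-z)$, and divide both sides by $\frac14(1-z)^{j-2}$.
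\begin{itemize}
\item If $Y_D\ge2$, both sides vanish.
\item If $Y_D=1$, then $m_D(i)=\frac14(1-z)^i$, and $h_D=\frac14(1-z)^{j-2}$ for $j\geq2$.
The claim becomes $j-1\ge\frac23(j-1)$.
\item If $Y_D=0$, then $m_D(i)=\frac14(1-z)^i(3+i\rho)$, and $h_D=\frac14(1-z)^{j-2}(2+(j-2)\rho)$ for $j\geq2$.
The left side minus the right side becomes
$$(j-1)\bigl(2+(j-2)\rho\bigr)-\frac23\Bigl(3(j-1)+j(j-2)\rho\Bigr)=\frac\rho3\,(j-2)(j-3).$$
This is nonnegative because $j$ is an integer.
\end{itemize}

Multiply~\eqref{eq:disk} by $w$, sum over the disks, and apply~\eqref{eq:delete}, \eqref{eq:add} and~\eqref{eq:merge}.
Since $1/(1-z)=L/(L-1)$, we obtain
$$9(L-1)\,\sigma|A|\ge(1-\sigma)\left(|A|-\frac{KL}{L-1}\right).$$
Solving for $|A|/L$ proves the lemma.
\end{proof}

We now withdraw the discount gradually.
Define
$$\sigma_L=\frac{3L-3}{(3L-2)(9L-8)},\qquad
\ell_L=\frac{1}{(9L-8)^2}\left(9\ln(3L-2)+\frac3{3L-2}\right).$$

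\begin{lemma}\label{lem:double}
For every even $L\ge2$ and every $q>0$,
$$\Gamma_{L/2}(q)\le\Gamma_L\bigl((1-\sigma_L)q\bigr)+\ell_L\,qK .$$
\end{lemma}

\begin{proof}
For $0\le\sigma\le\sigma_L$, let $\psi(\sigma)$ be the minimum of $\operatorname{cost}_\sigma$.
Taking $B$ empty shows that $\psi(\sigma_L)\le\Gamma_L((1-\sigma_L)q)$.
When $\sigma=0$, the cost is the penalty plus $q$ times the sum of the values, so it is affine in each value.
We can then change each value $z$ in turn to either $0$ or $2z$ without increasing the cost.
Hence $\psi(0)=\Gamma_{L/2}(q)$.

Only finitely many pairs $(A,B)$ have cost at most $K$ somewhere on $[0,\sigma_L]$.
Thus $\psi$ is a minimum of finitely many affine functions.
On each linear piece, its slope is $-qz|A|$ for a minimizer $(A,B)$.
Since $\sigma_L<\frac{1}{9L-8}$, Lemma~\ref{lem:few} gives
\[
\psi(0)-\psi(\sigma_L)\le\frac{qK}{L-1}\int_0^{\sigma_L}\frac{1-\sigma}{1-(9L-8)\sigma}\,d\sigma=\ell_L\,qK .\qedhere
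\]
\end{proof}

Eight applications of Lemma~\ref{lem:double} give the rounding result that we need.

\begin{proposition}\label{prop:round}
There is a set $F\subseteq X$ such that the number $n'$ of disks not pierced by $F$ satisfies
$$\frac{n'}{n}+0.075\,\frac{|F|}{K}<0.2373 .$$
\end{proposition}

\begin{proof}
Put $\pi_1=1$ and $\beta_1=0$.
For $L=2,4,8,\ldots$, put
$$\pi_L=(1-\sigma_L)\,\pi_{L/2},\qquad\beta_L=\beta_{L/2}+\pi_{L/2}\,\ell_L .$$
By Lemma~\ref{lem:double} and induction, $\Gamma_1(q)\le\Gamma_L(\pi_Lq)+\beta_LqK$.
Table~\ref{tab:levels} shows that $\pi_{256}<0.87$ and $\beta_{256}<0.166$.
Take $q=\frac34\cdot0.075=0.05625$, and apply Lemma~\ref{lem:poisson} with $s=3.5$.
We get
$$\frac{\Gamma_1(q)}K\le G(3.5)+0.05625\,(0.87\cdot3.5+0.166)<0.05663+0.18062<0.2373 .$$
Since $w=K/n$, the proposition follows from Lemma~\ref{lem:colour}.
\end{proof}

\begin{table}[ht]
\centering\small
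\begin{tabular}{c|cccccccc}
$L$ & $2$ & $4$ & $8$ & $16$ & $32$ & $64$ & $128$ & $256$\\\hline
$\sigma_L\ge$ & .07500 & .03214 & .01491 & .00719 & .00353 & .00175 & .00087 & .00043\\
$\ell_L\le$ & .13227 & .02682 & .00683 & .00187 & .00053 & .00015 & .00005 & .00002\\
$\pi_L\le$ & .92500 & .89528 & .88194 & .87560 & .87251 & .87099 & .87024 & .86987\\
$\beta_L\le$ & .13227 & .15708 & .16320 & .16485 & .16532 & .16546 & .16551 & .16553
\end{tabular}
\caption{The quantities in the proof of Proposition~\ref{prop:round}.\label{tab:levels}}
\end{table}

\subsection{A Strategy for $\pone$}\label{sec:strategy}

Lemma~\ref{lem:frac} and Proposition~\ref{prop:round} lead to our main theorem.

\begin{theorem}\label{thm:main}
For every norm on $\mathbb{R}^2$, every set $U$ of $n$ users and every $k\ge1$, player $\pone$ has a placement in $VG(k,1)$ against which the payoff of $\ptwo$ is at most
$$\frac{4.15\,n}{k+1}.$$
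The same bound holds, with at most $k$ facilities, if both players are confined to the same nonempty compact set $C\subset\mathbb{R}^2$.
\end{theorem}

\begin{proof}
Fix $C$.
We prove by induction on $k\ge0$ that for every $U$, there is a set $F\subseteq C$ with $|F|\le k$ and $\mathcal{V}(F,x)\le4.15\,n/(k+1)$ for all $x\in C$.
This is trivial if $k\le3$ or $n=0$.

Otherwise, let $K=(k+1)/3.164$, which is greater than $1$.
Apply Lemma~\ref{lem:frac}, and then apply Proposition~\ref{prop:round} to the resulting disks and measure.
We obtain a set $F_0\subseteq C$ of some size $k_0$.
Let $U'$ be the set of the $n'$ users whose disks are not pierced by $F_0$.
Since $0.075\cdot3.164=0.2373$, we have
\begin{equation}\label{eq:rest}
n'<0.2373\,n\cdot\frac{k+1-k_0}{k+1}.
\end{equation}
As $n'\ge0$, this implies $k_0\le k$.
It also implies $n'<n$, so $k_0\ge1$.
Let $F'$ be given by the induction hypothesis for $U'$ and $k-k_0$, and put $F=F_0\cup F'$.

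Consider any $x\in C$.
A user $u\notin U'$ has a facility of $F_0$ within distance $r_u$, so $x$ wins $u$ only if $\|u-x\|<r_u$.
By Lemma~\ref{lem:frac}, there are at most $n/K$ such users.
By the induction hypothesis and~\eqref{eq:rest},
$$\mathcal{V}(F,x)\le\frac nK+\frac{4.15\,n'}{k-k_0+1}\le\frac{(3.164+4.15\cdot0.2373)\,n}{k+1}<\frac{4.15\,n}{k+1}.$$
This completes the induction.

For the unrestricted game, let $C$ be the set of points within distance $\operatorname{diam}(U)$ of some user.
If $x\notin C$, then every user is closer to any point of $U$ than to $x$.
Hence the bound for the points of $C$ implies the bound for $x$.
If $|F|<k$, we add arbitrary facilities, which cannot help $\ptwo$.
\end{proof}

Taking $k=\lceil4.15/\alpha\rceil-1$, we obtain the following replacement for the bound $42/\alpha$ of~\cite{source}.

\begin{corollary}
Let $0<\alpha<1$.
In the plane, under any norm, fewer than $4.15/\alpha$ facilities suffice for $\pone$ to limit a single facility of $\ptwo$ to at most $\alpha n$ users.
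\end{corollary}

\section{$\epsilon$-Nets for Disks}\label{sec:nets}

In this section, the norm is Euclidean, and every heavy disk must be pierced.
Like Bus et al.~\cite{bus}, we take a random sample and then repair it.
Our repair fixes a random order and selects the first point of every set that was missed.
For intervals on a line, this selection rule is known as winnowing~\cite{winnow}.
For disks, we count the selected points with Euler's formula.

\subsection{The Polytope of Cap Sets}

Let $P$ be a set of $n$ points on the unit sphere in $\mathbb{R}^3$, no four of them coplanar, and let $2\le m\le n-2$.
A \emph{cap set} is the intersection of $P$ with an open half-space.
We use the following classical count~\cite{lee,cs}.

\begin{theorem}[Lee (1982), Clarkson and Shor (1989)]\label{thm:lee}
For $0\le i\le n-3$, exactly $2(i+1)(n-i-2)$ oriented planes pass through three points of $P$ and have $i$ points of $P$ strictly on their positive side.
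\end{theorem}

Consider the three-dimensional $m$-set polytope (refer to~\cite{evw})
$$Q=\operatorname{conv}\Bigl\{\sum_{x\in S}x\ :\ S\subseteq P,\ |S|=m\Bigr\}.$$
For $v\ne0$, call $v\cdot x$ the \emph{height} of $x$, and let $Q(v)$ be the highest face of $Q$.
Let $T$ be the set of points of $P$ at the $m$-th largest height, and let $I$ be the set of points above them.
Then $|T|\le3$, and $Q(v)$ is spanned by the sums of the $m$-element sets $S$ with $I\subseteq S\subseteq I\cup T$.
Hence $Q$ is simplicial, and we may identify its vertices with the cap sets of size $m$.

For a face $\tau$, let $\cap\tau$ and $\cup\tau$ be the intersection and the union of its vertices.
The set $\cup\tau=I\cup T$ is always a cap set.
Table~\ref{tab:faces} lists the four kinds of faces.
The numbers of triangles come from Theorem~\ref{thm:lee}, and the other two counts follow by Euler's formula.

\begin{table}[ht]
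\centering
\begin{tabular}{l|ccc}
Face $\tau$ & $|{\cap}\tau|$ & $|{\cup}\tau|$ & Number of faces\\\hline
Triangle with $|I|=m-1$ & $m-1$ & $m+2$ & $t_1=2m(n-m-1)$\\
Triangle with $|I|=m-2$ & $m-2$ & $m+1$ & $t_2=2(m-1)(n-m)$\\
Edge & $m-1$ & $m+1$ & $3(t_1+t_2)/2$\\
Vertex & $m$ & $m$ & $2+(t_1+t_2)/2$
\end{tabular}
\caption{The faces of $Q$.\label{tab:faces}}
\end{table}

For $x\in P$ and $F\subseteq P$, let $\mathcal{R}(x,F)$ be the subcomplex of the boundary of $Q$ induced by the vertices that contain $x$ and are disjoint from $F$.

\begin{lemma}\label{lem:euler}
The Euler characteristic of $\mathcal{R}(x,F)$ equals its number of connected components.
\end{lemma}

\begin{proof}
As $v$ moves along a segment that avoids the origin, consecutive faces $Q(v)$ are nested.
Hence the vertices of these faces induce a connected subgraph.
Also, $x\cdot(x-y)>0$ for distinct $x,y\in P$.
We deduce two facts.
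\begin{enumerate}
\item \emph{For each $x\in P$, the vertices containing $x$ induce a connected subgraph, and so do the vertices avoiding $x$.}
Write a vertex as $S=Q(v)$, with $v$ not parallel to $x$.
If $x\in S$, move $v$ straight to $x$.
The $n-m$ points outside $S$ stay strictly below $x$, so all the vertices we meet contain $x$.
They connect $S$ to the face $Q(x)$.
If $x\notin S$, move $v$ straight to $-x$.
The $m$ points of $S$ stay strictly above $x$, so vertices avoiding $x$ connect $S$ to $Q(-x)$.

\item \emph{For $y\ne x$, some vertex contains $y$ and avoids $x$.}
Move $v$ straight from $y$ to $-x$.
Throughout, $y$ is strictly above $x$.
We get a path from a vertex containing $y$ to a vertex avoiding $x$, on which every vertex containing $x$ also contains $y$.
If the claim failed, the path would step from a vertex containing both points to a vertex containing neither.
This is impossible, since adjacent vertices differ by a single exchange.
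\end{enumerate}
If $x\in F$, the complex is empty and the lemma holds.
Otherwise, the vertices outside $\mathcal{R}(x,F)$ are those that avoid $x$, together with those that contain some $y\in F$.
By the two facts, they induce a nonempty connected subcomplex.
The complement of $\mathcal{R}(x,F)$ in the boundary of $Q$ deformation retracts onto this subcomplex.
By Alexander duality, $\mathcal{R}(x,F)$ has no homology in dimensions $1$ and $2$.
\end{proof}

\subsection{Constructing the Net}

We first pierce all cap sets of size $m$, for large $m$.

\begin{lemma}\label{lem:caps}
Fix the ratio $n/m>1$.
If $m$ is large enough, some subset of $P$ of size at most $4.72\,n/m$ meets every cap set of size $m$.
\end{lemma}

\begin{proof}
Let $\lambda=4.5$.
Sample each point of $P$ independently with probability $\lambda/m$.
Properly colour the graph of the convex hull of the sample with four colours, and discard a uniformly random colour.
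Let $F_0$ be the remaining set, so that $\E|F_0|=\frac34\lambda n/m$.
A cap set with at least two sample points contains an edge of this graph.
Hence a cap set of size $s$ is disjoint from $F_0$ with probability exactly
$$g(s)=\left(1-\frac\lambda m\right)^s\left(1+\frac{\lambda s}{4(m-\lambda)}\right).$$

Next, order $P$ uniformly at random, independently of $F_0$.
From every vertex of $Q$ that is disjoint from $F_0$, select the first point.
Let $F_1$ be the set of selected points.
Then $F_0\cup F_1$ meets every cap set of size $m$.

Let $P_x$ be the set of points that precede $x$.
We have $x\in F_1$ exactly when $\mathcal{R}(x,F_0\cup P_x)$ is nonempty.
By Lemma~\ref{lem:euler}, $|F_1|$ is at most the sum of the Euler characteristics of these complexes.
A face $\tau$ lies in $\mathcal{R}(x,F_0\cup P_x)$ exactly when $\cup\tau$ is disjoint from $F_0$, the first point of $\cup\tau$ is $x$, and $x\in\cap\tau$.
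Therefore,
$$\E|F_1|\le\Sigma,\qquad\text{where}\quad\Sigma=\sum_\tau(-1)^{\dim\tau}\,\frac{|{\cap}\tau|}{|{\cup}\tau|}\,g(|{\cup}\tau|).$$
Write $g_i=g(m+i)$.
From Table~\ref{tab:faces},
$$\Sigma=2g_0+\frac{t_1}2\,b_1+\frac{t_2}2\,b_2=2g_0-mb_1+\left(\frac nm-1\right)\bigl(m^2(b_1+b_2)-mb_2\bigr),$$
where
\begin{align*}
b_1&=g_0-3\,\frac{m-1}{m+1}\,g_1+2\,\frac{m-1}{m+2}\,g_2,\\
b_2&=g_0-3\,\frac{m-1}{m+1}\,g_1+2\,\frac{m-2}{m+1}\,g_1=g_0-g_1 .
\end{align*}
Adding these gives
$$b_1+b_2=2(g_0-2g_1+g_2)+6\left(\frac{g_1}{m+1}-\frac{g_2}{m+2}\right).$$

Let $G$, $G'$ and $G''$ denote the function~\eqref{eq:G} and its derivatives at $\lambda$.
Thus $G'=-\frac14e^{-\lambda}(3+\lambda)$ and $G''=\frac14e^{-\lambda}(2+\lambda)$.
As $m\to\infty$, the formula for $g$ gives
$$g_i\to G,\qquad m(g_{i+1}-g_i)\to\lambda G',\qquad m^2(g_0-2g_1+g_2)\to\lambda^2G''.$$
Hence $mb_2\to-\lambda G'$ and $m^2(b_1+b_2)\to2\lambda^2G''+6G-6\lambda G'$, and so $mb_1\to\lambda G'$.
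Put $W=6G-5\lambda G'+2\lambda^2G''$.
Since $G,G''>0$ and $G'<0$, we get
$$\Sigma\ \to\ 2G-\lambda G'+\left(\frac nm-1\right)W\ \le\ \frac nm\,W .$$
For $\lambda=4.5$, we have $W=120.75\,e^{-4.5}<1.342$.
Consequently, for large $m$,
\[
\E|F_0\cup F_1|\le(3.375+1.342)\,\frac nm<4.72\,\frac nm .\qedhere
\]
\end{proof}

Replicating the points removes both the general position assumption and the condition on $m$.

\begin{theorem}\label{thm:net}
For every nonempty finite set $P\subset\mathbb{R}^2$ and every $0<\epsilon\le1$, there is a set $N\subseteq P$ of size at most $4.72/\epsilon$ that pierces every Euclidean disk containing at least $\epsilon|P|$ points of $P$.
\end{theorem}

\begin{proof}
Let $m_0=\lceil\epsilon|P|\rceil$.
If $m_0=|P|$, any one point suffices, so assume $m_0<|P|$.
For each subset of $P$ of size at least $m_0$ that is cut out by a disk, choose one such disk with no point of $P$ on its boundary.
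Replace each point of $P$ by $t$ nearby copies that lie in the same chosen disks.
Choose the copies generically, so that no four are coplanar after stereographic projection to the unit sphere.

Put $n=t|P|$ and $m=tm_0$.
Each chosen disk gives a cap set of size at least $m$.
By tilting its half-space slightly and then translating it, we see that this cap set contains a cap set of size exactly $m$.
For large $t$, Lemma~\ref{lem:caps} gives at most $4.72\,|P|/m_0\le4.72/\epsilon$ copies that pierce all chosen disks.
Let $N$ be the set of their originals.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We lowered the constants for $VG(k,1)$ and for $\epsilon$-nets in the plane.
Table~\ref{tab:summary} compares our bounds with earlier ones for the Euclidean norm.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & Banik et al.~\cite{source} & Other work & This paper\\\hline
Payoff of $\ptwo$ in $VG(k,1)$ & $42n/k$ & $4.9108\,n/k$~\cite{snl,crw} & $4.15\,n/(k+1)$\\
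Size of an $\epsilon$-net for disks & $7/\epsilon$ (weak) & $13.4/\epsilon$~\cite{bus} & $4.72/\epsilon$
\end{tabular}
\caption{Upper bounds in the Euclidean plane.\label{tab:summary}}
\end{table}

We do not expect $4.15$ to be optimal, but it cannot be replaced by any number below $\frac43$.
To see this, let $k$ be odd, and place the users at the vertices of $(k+1)/2$ unit equilateral triangles that are far apart in the Euclidean plane.
For some triangle, at most one facility of $\pone$ lies within distance $1$ of the triangle.
Choose a side $uv$ of this triangle that contains no facility.
The distances from $u$ and from $v$ to their nearest facilities are positive, and their sum exceeds $1$.
Hence $\ptwo$ can win both $u$ and $v$, that is, $\frac43\cdot\frac{n}{k+1}$ users.

Several questions remain.
What is the best constant between $\frac43$ and $4.15$?
Our proof uses a fixed point and exact minimizers, whereas the strategies of~\cite{source,bw} come with fast algorithms.
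How quickly can a placement as in Theorem~\ref{thm:main} be computed?
Finally, Lemma~\ref{lem:planar} fails for balls in $\mathbb{R}^3$, and we obtain no improvement there.
Can geometry lower the coefficient $4.9108$ in three dimensions?

\end{document}
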